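# Tight Limits on Robust Routing with Electrical Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternate routes should keep a destination reachable when roads close. Sinop, Fawcett, Gollapudi and Kollias obtain such routes by decomposing an electrical flow. They measure robustness both by the rate of random edge deletions that the routes survive and by effective resistance. We determine how far this method can go, and how the two measures are related, for undirected networks with independent closures.

On networks with $m$ unit-length edges, every decomposition of the flow can be a factor $\Omega(m/(\log m\log\log m))$ less robust than $O(\log m)$ routes of stretch below 2. No larger gap is possible between the whole flow and the whole network. On such networks, a source–destination resistance $R$ guarantees survival at a rate of order $\log(1+m/R)/\sqrt{mR}$, and no more.

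Our main theorem removes the dependence on size when roads can be used in both directions and every point is within resistance $r$ of the pair of endpoints. Closures at any rate $q\le 1/(64r)$ per unit length then separate the endpoints with probability at most $qR$. This is false at rate $1/r$. The proof counts minimal cuts. For large $r$, it lowers the base in the cutset theorem of Easo, Severo and Tassion from $O(r^5)$ to the optimal $O(r)$.

**CCS CONCEPTS:** Theory of computation → Network flows; Mathematics of computing → Random graphs.

**KEYWORDS:** alternate routes, electrical flows, effective resistance, network reliability, minimal cuts

## 1 INTRODUCTION

A navigation system that stores several routes can move a driver from one to another when a road closes. The value of such a set depends on how its routes split and rejoin, which pairwise comparisons between routes do not capture.

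Sinop et al. [15] generate alternates by sending a unit current from the source $s$ to the destination $t$ and peeling paths off it. They assess the union of these paths in two ways. The first is its *connectivity threshold*, the largest deletion probability at which $t$ remains reachable half of the time. The second is its effective resistance, with a lower value read as greater robustness. Their evidence on both is experimental, and they leave better decomposition strategies for future work.

This raises two questions. How robust can the alternates be made if any decomposition and any number of paths are allowed? And when does a low resistance actually imply survival under random closures?

### 1.1 Our Contributions

We answer both questions up to constant factors in the worst case. Throughout, the network is undirected and edges close independently, at a rate $q$ per unit length unless we say otherwise.

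**The limit of the method.** For $m$ unit-length edges and $s$–$t$ resistance $R$, the union of all paths that follow the current survives rate $\Omega(\log(1+m/R)/\sqrt{mR})$, and this is tight (Theorem 1). On a long narrow grid, that union is a factor $\Omega(m/(\log m\log\log m))$ less robust than $O(\log m)$ short routes (Theorem 2). No network with unit lengths has an asymptotically larger gap (Theorem 3).

**The range in which resistance measures robustness.** Let $r$ be the largest resistance from a point of the network to the set $\{s,t\}$. For arbitrary lengths, with roads usable in both directions, we prove

$$\Pr[s\text{ is separated from }t]\le qR\qquad\text{whenever } q\le \frac1{64r}.$$

This is our main result (Theorem 4 and Corollary 1). It assumes nothing about size, degrees or planarity. At rate $1/r$, the left side can be arbitrarily close to 1 while the right side is arbitrarily close to 0 (Theorem 5).

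The result extends to closure rates that decrease with the resistance to $\{s,t\}$, with no condition on $r$ (Theorem 6). It also gives the optimal order of the growth rate of minimal cutsets in uniformly transient graphs (Corollary 2).

### 1.2 Related Work

We discuss earlier work on reliability first, and then its connections with resistance.

*1.2.1 Alternates and Reliability.* Before [15], alternates were mostly built from via-nodes [1] or by penalizing edges already used [3]. Grid-like networks that tolerate random faults go back to Moore and Shannon [12], and the network in Theorem 2 is of this kind.

Karger [9] controls all-terminal reliability by counting near-minimum cuts. That count has no direct two-terminal analogue, since there can be exponentially many minimum $s$–$t$ cuts. Feng, Fu and Guo [8] recently addressed the algorithmic problem of approximating two-terminal reliability. Our concern is with inequalities for it.

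*1.2.2 Resistance and Percolation.* Lyons [10] related survival on trees to the conductance of a reweighted tree. Theorem 1 uses the second moment method in the same way. Duminil-Copin et al. [6] used the Gaussian free field to show that bounded-degree graphs of isoperimetric dimension above 4 survive some positive deletion rate.

The closest work is by Easo, Severo and Tassion [7]. They consider infinite graphs that are *uniformly transient*, meaning that every node has resistance at most some $R^*$ to infinity. They show that the number of minimal cutsets of size $n$ around a node is at most exponential in $n$, with a base of order $(R^*)^5$ for large $R^*$. The analogue for node failures is false in general [4].

We borrow the outline of [7]. It assigns disjoint events to the cuts and observes the network from the midpoints of the cut edges, where the reduced network has no light cut. Their events concern the trace of a random walk. We use spanning forests and a determinant inequality, which lose only a constant factor per edge. Procaccia and Tucker-Foltz [14] compared forest counts with cut sizes in planar graphs with bounded node and face degrees.

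## 2 PRELIMINARIES

Let $G=(V,E)$ be a finite, connected, undirected graph with $m$ edges and distinct nodes $s,t$. Parallel edges are allowed. Edge $e$ has length $w_e>0$, which is also its resistance, and conductance $c_e=1/w_e$. The total length is $W=\sum_e w_e$.

**Closures.** At rate $q$, each edge closes independently with probability $1-e^{-qw_e}$. A closed edge is blocked in both directions. With unit lengths, this is the deletion model of [15].

**Thresholds.** A *route* is a simple $s$–$t$ path, and its *stretch* is its length divided by the $s$–$t$ distance. A set of routes defines a directed graph $H$, their union. The *threshold* $\rho(H)$ is the largest rate at which $t$ is reachable from $s$ in $H$ with probability at least $1/2$.

We define $\rho(G)$ in the same way, with edges usable in both directions. It equals the threshold of the set of all routes, so it is the best that any method can achieve.

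**Minimal Cuts.** Let $\mathcal C$ be the family of inclusion-minimal edge sets separating $s$ from $t$. These are the sets $E(A,B)$ where $A\ni s$ and $B\ni t$ partition $V$ and both induce connected subgraphs.

### 2.1 Electrical Flows and Effective Resistances

We use the following standard facts [11, Chapter 2]. The effective resistance between two node sets is the least energy $\sum_e w_ef_e^2$ of a unit flow between them. Its reciprocal is the least energy $\sum_{uv\in E}c_{uv}(\psi(u)-\psi(v))^2$ of a function $\psi$ equal to 1 on one set and 0 on the other.

Let $R$ be the $s$–$t$ resistance, $f$ the unit electrical flow, and $\varphi$ its potential, with $\varphi(s)=R$ and $\varphi(t)=0$. The flow is a convex combination of routes, so $|f_e|\le1$. By Cauchy–Schwarz,

$$\sum_e w_e|f_e|\le\sqrt{WR}.\tag{1}$$

Let $\vec G$ consist of the edges that carry current, directed along it. Every route in every decomposition of $f$ lies in $\vec G$.

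**Resistance Radius.** We regard edge $e$ as a segment of length $w_e$ and extend potentials linearly along it. Any point can be made a node without changing resistances. For a point $x$, let $r(x)$ be the resistance between $x$ and the set $\{s,t\}$. The *resistance radius* is $r=\max_x r(x)$.

The next two lemmas are proved in Appendix A.1. Integrals over a network are taken with respect to length.

**LEMMA 1.** *Let $H$ be a connected subnetwork of $G$. Let $h$ be the potential of a current of strength $I$ in $H$, from a node set held at $M>0$ to a node set held at $0$.*

*(a) For every bounded measurable $F$, we have $\int_H F(h)\,(h')^2=I\int_0^M F(y)\,dy$.*

*(b) Let $0\le a<b\le M$. Suppose $h$ takes no value in $(a,b)$ at $s$, at $t$, or at a node incident to an edge outside $H$. Then every point $x\in H$ with $y=h(x)\in(a,b)$ satisfies*

$$r(x)\ge\frac{(y-a)(b-y)}{I\,(b-a)}.$$

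Taking $H=G$ and $h=\varphi$ gives

$$r(x)\ge\frac{\varphi(x)(R-\varphi(x))}{R},\qquad\text{and hence}\qquad R\le 4r.\tag{2}$$

**LEMMA 2.** $r\le\max_{v\in V}r(v)+\frac14\max_e w_e$.

### 2.2 Schur Complements and Spanning Trees

For a weighted graph or its Laplacian, let $\tau$ be the sum over spanning trees of the product of their conductances. A single node has $\tau=1$. By the matrix-tree theorem, $\tau$ is the determinant of the Laplacian with one node's row and column removed.

Let $L$ be the Laplacian of a connected graph and $A$ a proper subset of its nodes. The Schur complement $L/A$ is a Laplacian on the remaining nodes. Its quadratic form at a vector is the least energy of an extension of that vector to $A$. The block determinant formula gives

$$\tau(L)=\det(L_{A,A})\,\tau(L/A).\tag{3}$$

Kirchhoff's formula [11, Chapter 4] says that $R\,\tau(G)$ is the total weight of the spanning forests with two trees, one containing $s$ and the other $t$. Grouping these forests by their node sets gives

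$$R=\sum_{E(A,B)\in\mathcal C}\frac{\tau(G[A])\,\tau(G[B])}{\tau(G)}.\tag{4}$$

## 3 LIMITS OF FLOW DECOMPOSITION

No decomposition strategy produces alternates with threshold above $\rho(\vec G)$. We first bound this quantity in terms of $R$ and then compare it with $\rho(G)$.

### 3.1 What the Resistance Guarantees

**THEOREM 1.** *Every network satisfies*

$$\rho(G)\ \ge\ \rho(\vec G)\ \ge\ \frac{\ln\big(1+\frac12\sqrt{W/R}\big)}{2\sqrt{WR}}.$$

*For all positive integers $k$ and $\ell$, some network with unit lengths, $W=k\ell$ and $R=\ell/k$ has $\rho(G)$ within a constant factor of this bound.*

**PROOF.** Put $\Lambda=\sqrt{WR}$ and draw a route from a decomposition of $f$. By (1), its length is at most $2\Lambda$ with probability at least $1/2$. Let $\mu$ be its distribution conditioned on this event. Under $\mu$, edge $e$ is used with probability at most $2|f_e|$. The length $X$ shared by two independent routes from $\mu$ therefore satisfies $0\le X\le2\Lambda$ and $\mathbb E X\le4R$.

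Define $Z=\sum_P\mu(P)\,e^{qw(P)}\,\mathbf 1[P\text{ is open}]$, where $w(P)$ is the length of $P$. Then $\mathbb EZ=1$, and convexity of the exponential gives

$$\mathbb EZ^2=\mathbb E\,e^{qX}\le1+\frac{4R}{2\Lambda}\big(e^{2q\Lambda}-1\big).$$

The right side equals 2 at the stated rate. Thus $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/2$.

For tightness, take $k$ internally disjoint routes of $\ell$ edges each. Here $\sqrt{WR}=\ell$ and $\sqrt{W/R}=k$. The survival probability is at most $ke^{-q\ell}$, so $\rho(G)\le\ln(2k)/\ell$. ∎

### 3.2 A Network Where Every Decomposition Is Fragile

Adding cross streets to the last example makes it robust without changing its electrical flow.

**THEOREM 2.** *For infinitely many $m$, there is a planar network with $m$ unit-length edges in which*

$$\rho(\vec G)=O\Big(\frac{\log m\,\log\log m}{m}\Big),$$

*while some set of $O(\log m)$ routes, each of stretch below 2, has threshold at least $1/144$.*

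**PROOF.** Let $k\ge3$ and $\ell=2^{k-2}$. Take a grid with $k$ rows and $\ell-1$ columns. Join $s$ to every node in the first column and $t$ to every node in the last. Each row becomes a route of length $\ell$, and $m=\Theta(k\ell)$. We call the vertical edges *rungs*.

A potential that is linear in the column index is harmonic away from $s$ and $t$. So the rungs carry no current, and $\vec G$ consists of the $k$ rows. Hence $\rho(\vec G)\le\ln(2k)/\ell$, which is the first claim.

For the second, take the $k$ rows and two zigzags for each pair of adjacent rows. A zigzag starts in one row of the pair and crosses the rung between them in every column, so it has length $2\ell-1$. The union $H$ of these $3k-2$ routes contains every row edge directed towards $t$ and every rung in both directions.

Suppose the closures make $t$ unreachable in $H$. Let $A$ be the reachable set, and let $B$ be the component of $t$ in $G-A$. Then $\Pi=E(V\setminus B,B)$ is a minimal cut, and each of its edges joins $A$ to $B$. All rungs in $\Pi$ are closed, as are all row edges that enter $B$. Each row enters $B$ once more than it leaves. So $|\Pi|\ge k$, and at least half of $\Pi$ is closed.

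By planar duality, a minimal cut with $n$ edges is a simple dual path from above the top row to below the bottom row. There are at most $\ell\,3^{n-1}$ such paths. At rate $1/144$, at least half of $n$ given edges close with probability at most $2^n144^{-n/2}=6^{-n}$. The failure probability is therefore at most

$$\sum_{n\ge k}\ell\,3^{n-1}6^{-n}=\frac16.\qquad∎$$

The electrical alternates in this network are perfect by the other measures of [15]. They have stretch 1, share no edges, and have the same resistance as the whole network.

### 3.3 The Gap Cannot Be Larger

To match Theorem 2, we show that a high threshold forces the resistance to be somewhat smaller than $m$.

**LEMMA 3.** *For unit lengths, $p=1-e^{-\rho(G)}$ satisfies $R\,p^{\sqrt{m/R}}\le\ln2$.*

**PROOF.** For $0\le y<R$, let $\Pi_y$ be the $s$–$t$ cut formed by the edges $uv$ with $\varphi(v)\le y<\varphi(u)$. The potential drops by at most 1 along an edge. So for each $a\in[0,1)$, the cuts $\Pi_a,\Pi_{a+1},\dots$ are disjoint and close independently. At rate $\rho(G)$ this gives

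$$\tfrac12\le\prod_i\big(1-p^{|\Pi_{a+i}|}\big),\qquad\text{so}\qquad\sum_i p^{|\Pi_{a+i}|}\le\ln2.$$

Integrating over $a$ gives $\int_0^Rp^{|\Pi_y|}\,dy\le\ln2$. By (1), the average of $|\Pi_y|$ over $y\in[0,R)$ is $\frac1R\sum_e|f_e|\le\sqrt{m/R}$. Jensen's inequality completes the proof. ∎

Combining this with Theorem 1 gives the following. The calculation is in Appendix A.2.

**THEOREM 3.** *Every network with $m$ unit-length edges satisfies*

$$\frac{\rho(G)}{\rho(\vec G)}=O\Big(\frac{m}{\log m\,\log\log m}\Big).$$

## 4 ROBUSTNESS IN TERMS OF THE RESISTANCE RADIUS

Many long parallel routes have a small resistance and a small threshold. What $R$ overlooks is that the midpoint of each route is far, in resistance, from both endpoints. We now show that once such points are excluded, $R$ bounds the failure probability.

In this section, roads may be used in both directions. The graph $G$ can be the whole network or the undirected union of any set of alternates.

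### 4.1 Counting Minimal Cuts

**THEOREM 4.** *Every network with resistance radius $r$ satisfies*

$$\sum_{\Pi\in\mathcal C}(64r)^{1-|\Pi|}\prod_{e\in\Pi}w_e\ \le\ R.$$

*In particular, for unit lengths, at most $R\,(64r)^{k-1}$ minimal $s$–$t$ cuts have $k$ edges.*

**COROLLARY 1.** *At any rate $q\le1/(64r)$, the nodes $s$ and $t$ are separated with probability at most $qR$. Consequently $\rho(G)\ge1/(64r)$.*

**PROOF.** Separation requires some $\Pi\in\mathcal C$ to close entirely. For a given $\Pi$, this has probability at most $\prod_{e\in\Pi}qw_e\le q\,(64r)^{1-|\Pi|}\prod_{e\in\Pi}w_e$. Summing over $\Pi$ gives the first claim. By (2), $qR\le1/16$, which gives the second. ∎

We prove Theorem 4 by comparing it with (4) term by term. Fix a minimal cut $\Pi=E(A,B)$ with $k$ edges. Subdivide each of these edges at its midpoint to obtain $\tilde G$, and let $U$ be the set of midpoints.

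The set $U$ splits $\tilde G$ into two connected networks, $G_A$ on $A\cup U$ and $G_B$ on $B\cup U$. Let $S_A$ and $S_B$ be the Schur complements of their Laplacians onto $U$. The first step is to show that neither has a light cut.

**LEMMA 4.** *In each of $S_A$ and $S_B$, every cut has total conductance at least $1/(8r)$.*

**PROOF.** By symmetry, consider $S_A$. Let $U'$ be a nonempty proper subset of $U$. Let $h$ be the function on $G_A$ that equals 1 on $U'$, equals 0 on $U\setminus U'$, and is harmonic on $A$. The conductance of the cut $U'$ in $S_A$ is the energy of $h$, which equals the strength $I$ of its current.

One of the intervals $(0,h(s))$ and $(h(s),1)$ has length at least $1/2$. Call it $(a,b)$. It meets the hypothesis of Lemma 1(b), because $t\notin G_A$ and $G_A$ touches the rest of $\tilde G$ only at $U$.

Since $G_A$ is connected, some point $x$ has $h(x)=(a+b)/2$. Therefore $r\ge r(x)\ge(b-a)/(4I)\ge1/(8I)$. ∎

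The second step bounds the number of spanning trees created by overlaying two such graphs. It needs no upper bound on their conductances.

**LEMMA 5.** *Let $S$ and $S'$ be Laplacians on the same $k$ nodes. If every cut of each has conductance at least $\lambda>0$, then*

$$\frac{\tau(S)\,\tau(S')}{\tau(S+S')}\ge\Big(\frac\lambda8\Big)^{k-1}.$$

**PROOF.** The case $k=1$ is trivial, so let $k\ge2$.

By the theorem of Nash-Williams and Tutte [13, 16], a $2j$-edge-connected multigraph contains $j$ edge-disjoint spanning trees. Apply it after replacing each edge of $S$, of conductance $c$, by $\lceil2jc/\lambda\rceil$ copies. Choose one of the $j$ trees uniformly, and let $j\to\infty$ along a subsequence on which the distributions converge.

This gives a random spanning tree $T$ that contains each edge of conductance $c$ with probability at most $2c/\lambda$. If $L_T$ is its Laplacian with unit conductances, then $S\succeq\frac\lambda2\,\mathbb E L_T$. Choose $T'$ for $S'$ in the same way.

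Remove the row and column of one fixed node from all matrices, which makes them positive definite. For positive definite $X$ and $Y$, put

$$\Phi(X,Y)=\ln\frac{\det X\,\det Y}{\det(X+Y)}=\ln\det\big((X^{-1}+Y^{-1})^{-1}\big).$$

The matrix on the right is the parallel sum of $X$ and $Y$ [2]. Its quadratic form at $z$ is

$$\min_{x+y=z}\big(x^TXx+y^TYy\big).$$

This is a minimum of increasing linear functions of $(X,Y)$, so the parallel sum is increasing and jointly concave in the semidefinite order. The function $\ln\det$ is also increasing and concave, and hence so is $\Phi$. By scaling and Jensen's inequality,

$$\Phi(S,S')\ge(k-1)\ln\frac\lambda2+\mathbb E\,\Phi(L_T,L_{T'}).$$

A tree with unit conductances has $\tau=1$. The multigraph $T+T'$ has $2k-2$ edges, and so at most $4^{k-1}$ spanning trees. Thus $\Phi(L_T,L_{T'})\ge-(k-1)\ln4$. ∎

**PROOF OF THEOREM 4.** Each half of a cut edge $e$ has conductance $2c_e$. The midpoints are leaves in $G_A$ and in $G_B$, so

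$$\tau(G_A)=\tau(G[A])\prod_{e\in\Pi}2c_e,\qquad\tau(G_B)=\tau(G[B])\prod_{e\in\Pi}2c_e.$$

Eliminating the midpoints from $\tilde G$ returns $G$, so (3) gives $\tau(\tilde G)=\tau(G)\prod_{e\in\Pi}4c_e$.

Let $L$ be the Laplacian of $\tilde G$. No edge of $\tilde G$ joins $A$ to $B$, so (3) also gives

$$\tau(G_A)=\det(L_{A,A})\,\tau(S_A),\qquad\tau(G_B)=\det(L_{B,B})\,\tau(S_B),$$

$$\tau(\tilde G)=\det(L_{A,A})\det(L_{B,B})\,\tau(S_A+S_B).$$

The determinants of the two interiors cancel. By Lemmas 4 and 5,

$$\frac{\tau(G[A])\,\tau(G[B])}{\tau(G)}=\frac{\tau(S_A)\,\tau(S_B)}{\tau(S_A+S_B)}\prod_{e\in\Pi}w_e\ \ge\ (64r)^{1-k}\prod_{e\in\Pi}w_e.$$

Summing over $\Pi$ and applying (4) proves the theorem. ∎

### 4.2 Tightness

The coefficient of $qR$ in Corollary 1 cannot be lowered, since a single route fails with probability $1-e^{-qR}$. The range of rates cannot be extended by a factor of 64, however small $R$ is.

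**THEOREM 5.** *For every integer $\ell\ge2$ and every $\delta>0$, some network with unit lengths has $\ell/4\le r\le5\ell/4$ and $R\le\delta$, yet at rate $1/r$ its endpoints are separated with probability at least $1-\delta$.*

**PROOF.** Take $d\ge\ell/\delta$ complete binary trees of depth $n$, with edges of length $\ell$. Merge all roots into $s$ and all leaves into $t$.

From any internal node of a tree, the resistance down to $t$ is below $\sum_{i\ge1}\ell/2^i=\ell$. Hence $R\le\ell/d\le\delta$, and Lemma 2 gives $r\le5\ell/4$. The midpoint of any edge shows that $r\ge\ell/4$. Subdividing the edges into unit pieces changes neither these quantities nor the survival probability.

There are $d\,2^n$ routes, each of length $n\ell$. At rate $1/r\ge4/(5\ell)$, the probability that some route is open is at most $d\,(2e^{-4/5})^n$. This is below $\delta$ for large $n$. ∎

**REMARK 1.** Corollary 1 fails if drivers must follow the current. Use a $k\times k$ grid in the construction of Theorem 2. All resistances in that grid are $O(\log k)$ [5], so $r=O(\log k)$. Yet $\rho(\vec G)\le\ln(2k)/k$.

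### 4.3 Uneven Closure Rates

A single remote road can make $r$ large. Because Theorem 4 allows arbitrary lengths, we can apply it to a reweighted network and require a low closure rate only on remote roads.

**THEOREM 6.** *Let $\theta:[0,\infty)\to[0,\infty)$ be nonincreasing, with $\int_0^\infty\theta\le1/64$. In any network, let each edge $e$ close independently with probability at most $\int_e\theta(r(x))\,dx$. Then $s$ and $t$ are separated with probability at most $4\int_0^{R/4}\theta\le1/16$.*

The proof is in Appendix A.3. Integrability of $\theta$ cannot be dropped. On a single route of length $\ell$, the point at distance $x$ from $s$ has $r(x)\le x$. Under closures at local rate $\theta(r(x))$, the route survives with probability at most $\exp(-\int_0^\ell\theta)$, which tends to 0 with growing $\ell$ if the integral diverges.

### 4.4 Infinite Graphs

Let $G$ now be infinite, connected and locally finite, with unit lengths. The resistance $R(v,\infty)$ is the increasing limit of the resistances from $v$ to the complements of finite sets that exhaust $V$. A *minimal cutset* around a node $s$ is a minimal finite edge set whose removal leaves $s$ in a finite component.

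**COROLLARY 2.** *Suppose $R(v,\infty)\le R^*$ for every node $v$, and put $K=64R^*+16$. Then each node has at most $R^*K^{n-1}$ minimal cutsets of size $n$ around it. If edges are deleted independently with probability $1/K$, each node lies in an infinite component with probability at least $63/64$.*

**PROOF.** Fix finitely many minimal cutsets around $s$. Choose a finite connected node set containing their endpoints and the finite components of $s$ that they leave. Merge all other nodes into $t$ and discard loops.

Each chosen cutset separates $s$ from $t$. It is still minimal, because restoring any one of its edges gives $s$ a path to infinity. Merging does not increase resistances, so $R\le R^*$, and Lemma 2 gives $r\le R^*+1/4$.

Theorem 4 now gives $\sum_\Pi K^{1-|\Pi|}\le R^*$ over the chosen cutsets, and hence over all of them. This proves the count. By a union bound, $s$ lies in a finite component with probability at most $R^*/K\le1/64$. ∎

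A base linear in $R^*$ is necessary. Replace each edge of the infinite binary tree by a path of $\ell$ edges. As in Theorem 5, we may take $R^*=5\ell/4$. For every $n\ge2$, the root has at least $\ell^n$ minimal cutsets of size $n$ around it.

## 5 CONCLUSION

For unit lengths, we found the exact order of the worst-case loss in robustness from restricting alternates to the electrical flow. No change to the decomposition step avoids this loss. We also showed that, on two-way roads, effective resistance bounds the failure probability at closure rates up to a constant times $1/r$, and that this range is optimal up to the constant.

Three questions remain. The best constant in Corollary 1 lies between 1 and 64. We do not know whether every network has an acyclic orientation with threshold $\Omega(1/r)$. Finally, the rungs in Theorem 2 carry exactly zero current, and it would be useful to know how much robustness a random perturbation of the resistances recovers.

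## A APPENDIX

### A.1 Proofs from Section 2

**PROOF OF LEMMA 1.** (a) On an edge carrying current $i_e\ge0$, we have $|h'|=i_e$. That edge therefore contributes $i_e\int F(y)\,dy$, where the integral is over the range of $h$ on the edge. For each $y\in(0,M)$ that is not the value of a node, the edges crossing level $y$ carry total current $I$, by conservation. Summing over the edges gives the identity.

(b) Let $J$ be the tent function that equals 1 at $y$, vanishes outside $(a,b)$, and is linear on $[a,y]$ and on $[y,b]$. Set $\psi=J\circ h$ on $H$ and $\psi=0$ elsewhere. By hypothesis, $\psi$ is continuous and vanishes at $s$ and $t$. Also $\psi(x)=1$. After making the breakpoints of $\psi$ into nodes, the variational formula for resistance and part (a) give

$$\frac1{r(x)}\le\int_H J'(h)^2(h')^2=I\Big(\frac1{y-a}+\frac1{b-y}\Big).\qquad∎$$

**PROOF OF LEMMA 2.** Let $x$ lie on $e=uv$, at distance $\alpha w_e$ from $u$. Let $g^u$ and $g^v$ be the unit electrical flows from $u$ and $v$ to $\{s,t\}$, taken to be zero for a node in that set. By convexity, $g=(1-\alpha)g^u+\alpha g^v$ has energy at most $\max(r(u),r(v))$.

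Add flow $1-\alpha$ from $x$ to $u$ and flow $\alpha$ from $x$ to $v$. The result is a unit flow from $x$ to $\{s,t\}$. With $g_e$ measured from $u$ to $v$, its energy on $e$ is

$$\alpha w_e(g_e-1+\alpha)^2+(1-\alpha)w_e(g_e+\alpha)^2=w_eg_e^2+\alpha(1-\alpha)w_e.$$

The energy has grown by at most $w_e/4$. ∎

### A.2 Proofs from Section 3

**PROOF OF THEOREM 3.** Assume $m$ is large. Write $\rho=\rho(G)$, $p=1-e^{-\rho}$, $\beta=\ln(1/p)$ and $z=\sqrt{m/R}\ge1$. Theorem 1 gives

$$\frac{\rho}{\rho(\vec G)}\le\frac{2\rho\,m}{z\ln(1+z/2)}.\tag{5}$$

We consider three cases.

*Case 1: $R<\sqrt m$.* Then $z>m^{1/4}$. Survival requires an open edge, so $\rho\le\ln(2m)$. Hence (5) is $O(m^{3/4})$.

*Case 2: $\beta\ge\sqrt{\ln m}$.* Then $\rho\le2p\le2e^{-\sqrt{\ln m}}$. Hence (5) is $O(me^{-\sqrt{\ln m}})$.

*Case 3: $R\ge\sqrt m$ and $\beta<\sqrt{\ln m}$.* Lemma 3 gives $\beta z\ge\ln R\ge\frac12\ln m$. So $z\ge\frac12\sqrt{\ln m}$, and $\ln(1+z/2)=\Omega(\log\log m)$. Also $\beta=\ln(1+1/(e^\rho-1))\le1/\rho$, which gives $\rho/z\le2\rho\beta/\ln m\le2/\ln m$.

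In every case, (5) is $O(m/(\log m\log\log m))$. ∎

### A.3 Proofs from Section 4

**PROOF OF THEOREM 6.** Fix $\eta>0$ and let $\theta_\eta=\theta+\eta$. Form $G'$ by multiplying the length element at each point $x$ by $\theta_\eta(r(x))$. Its edge lengths are $w'_e=\int_e\theta_\eta(r(x))\,dx$. We bound its radius $r'$ and its resistance $R'$ by reusing electrical flows of $G$.

Take a point $z\notin\{s,t\}$. Let $g_z$ be the potential in $G$ of the unit current from $z$ to $\{s,t\}$, with value 0 on that set. By reciprocity and the maximum principle, $g_z(x)=g_x(z)\le g_x(x)=r(x)$. Since $\theta_\eta$ is nonincreasing, Lemma 1(a) bounds the energy of this flow in $G'$ by

$$\int_G\theta_\eta(g_z)\,(g_z')^2=\int_0^{r(z)}\theta_\eta\le\frac1{64}+\eta r.$$

Thus $64r'\le1+64\eta r$.

By (2), $r(x)\ge\frac12\min(\varphi(x),R-\varphi(x))$. The same argument applied to $f$ gives

$$R'\le\int_0^R\theta_\eta\big(\tfrac12\min(y,R-y)\big)\,dy=4\int_0^{R/4}\theta_\eta.$$

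Apply Theorem 4 to $G'$ and let $\eta\to0$. Since $\mathcal C$ is finite, we obtain

$$\sum_{\Pi\in\mathcal C}\ \prod_{e\in\Pi}\int_e\theta(r(x))\,dx\le4\int_0^{R/4}\theta.$$

The left side bounds the probability that some minimal cut closes entirely. ∎
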